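# Symmetric rank-one method with a decreasing shift in the secant condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for the symmetric rank-one (SR1) trust region method assume that the denominators of the update are not small and that the matrices stay bounded. For Q-superlinear convergence they also assume uniformly linearly independent steps. We ask whether a modified secant condition can replace these hypotheses. For a function with a Lipschitz continuous Hessian, we show that if the shift in the Li–Fukushima secant condition decreases fast enough, then at most $n$ denominators are positive, whatever the steps and the initial matrix are. This leads to a trust region method that restricts the trial step in two ways, but never skips an update, never resets or rescales the matrix, and uses no constants of the problem. If the level set is bounded, a subsequence of its gradients tends to zero. If its iterates converge to a point with a positive definite Hessian, then the restrictions become inactive and the convergence is Q-superlinear, with R-order at least the positive root of $2\rho^n(\rho-1)=1$. For uniformly convex functions with known constants, we obtain the same rates for a line search method in which every denominator is positive.

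*AMS 2020 Mathematics Subject Classification.* 90C30, 90C53.

*Key words and phrases.* Unconstrained optimization, symmetric rank-one method, modified secant conditions, inertia, trust region method, order of convergence.

## §1. Introduction

Our subject is the problem

$$\text{minimize}\quad f(x),\qquad x\in\mathbf R^n, \tag{1.1}$$

where $f$ has gradient $g$ and Hessian $H$, and only $f$ and $g$ are evaluated. A quasi-Newton method uses a symmetric matrix $B_k$ to compute a trial step $s_k\ne0$. The step is then accepted ($x_{k+1}=x_k+s_k$) or rejected ($x_{k+1}=x_k$). Put $g_k=g(x_k)$ and $y_k=g(x_k+s_k)-g_k$. Narushima [10] studied the modified SR1 (MSR1) update

$$B_{k+1}=B_k+\frac{\widehat r_k\widehat r_k^T}{d_k},\qquad \widehat r_k=z_k-B_ks_k,\qquad d_k=\widehat r_k^Ts_k,\qquad z_k=y_k+q_k. \tag{1.2}$$

It satisfies $B_{k+1}s_k=z_k$, and $q_k=0$ gives the ordinary SR1 update. The framework of [10] contains the secant conditions of Zhang et al. [16], Wei et al. [14] and Li and Fukushima [9]. For bounded iterates, it contains every correction with

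$$\|q_k\|\le\tau\|g_k\|\|s_k\| \tag{1.3}$$

for a constant $\tau$.

The classical theory of these methods rests on three hypotheses about the run:

1. $|d_k|\ge c\|\widehat r_k\|\|s_k\|$ for a constant $c>0$.
2. The sequence $\{B_k\}$ is bounded.
3. The steps are uniformly linearly independent.

Conn et al. [3] used the first and third to prove that the SR1 matrices converge to the Hessian. Khalfan et al. [8] obtained $(n+1)$-step Q-superlinear and $2n$-step Q-quadratic convergence from the first two and positive definiteness of $B_k$. Byrd et al. [2] removed positive definiteness from the $(n+1)$-step result by using a trust region. Narushima [10] extended their theorem to MSR1, and obtained Q-superlinear convergence under all three hypotheses.

These hypotheses do not follow from good properties of $f$. For example, let $f(x)=\|x\|^2/2$ and $B_0=\operatorname{diag}(1+\epsilon,1-\epsilon)$. The SR1 update is undefined for $s_0$ parallel to $(1,1)^T$, however small $\epsilon>0$ is. The corrections of [14, 16] vanish on quadratics and do not help.

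In [10], the correction $q_k$ is an error that the analysis has to tolerate. We ask the opposite question: *can a correction as small as (1.3) make the three hypotheses unnecessary?* We show that the Li–Fukushima correction $q_k=\nu_ks_k$ can do so, together with two restrictions on the trial step that are eventually inactive. Assuming throughout that $H$ is Lipschitz continuous, we prove the following.

- If $\nu_k$ decreases by a suitable multiple of the lengths of the trial steps, then at most $n$ denominators are positive (Theorem 2.1). Neither convexity nor a condition on $B_0$ is needed.
- A trust region method with such shifts is always well defined. If the level set is bounded, it stops at a stationary point or satisfies $\liminf\|g_k\|=0$ (Theorem 4.1).
- If its iterates converge to a point with a positive definite Hessian, they do so Q-superlinearly and $(n+2)$-step Q-quadratically, with R-order at least the positive root $\rho_n$ of
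$$2\rho^n(\rho-1)=1 \tag{1.4}$$
(Theorem 4.2). If that point is the only stationary point in the level set, the total number of rejected steps has a bound independent of $B_0$ (Theorem 4.3).
- For uniformly convex $f$ with known constants, a correction satisfying (1.3) gives $d_k>0$ for all $k$, and a line search method converges globally with the same rates (Theorem 5.1). The existence of a correction with $d_k>0$ was left open in [10, §6].

We have $\rho_n=1+(1+o(1))(\log n)/n$. For $n\ge2$ this exceeds the order $2^{1/(2n)}$ that follows from [8]. It is below the root of $\rho^n(\rho-1)=1$, which has the same asymptotic form. Griewank et al. [6] attain that root with an update that uses additional derivative information.

The closest earlier work starts from the classical fact that, on a quadratic, SR1 preserves the inequality $B_k\succeq H$. Ye et al. [15], following Rodomanov and Nesterov [11], maintain such an inequality for strongly convex functions by multiplying the matrix by a factor at every iteration. Wang et al. [13] add multiples of the identity and obtain global results. These methods change the matrix by terms of full rank, start from a matrix that dominates the Hessian, and use constants of the problem. Their bounds, of the form $\exp(-ck\log k)$, are explicit, whereas ours are asymptotic, but they do not give an order above one. Spellucci [12] takes another route and changes the update formula. We keep formula (1.2), allow the inequality to fail, and count the dimensions in which it fails.

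Section 2 bounds the number of positive denominators. Section 3 derives rates of convergence when the denominators have one sign. Sections 4 and 5 treat the trust region and line search methods.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $A\succeq B$ means that $A-B$ is positive semidefinite. The number of negative eigenvalues of a symmetric matrix $E$ is written $\operatorname{ind}E$. Note that $A\succeq B$ implies $\operatorname{ind}A\le\operatorname{ind}B$.

## §2. Signs of the denominators under a shifted secant condition

**Assumption.**

**A1.** The function $f$ is of class $C^2$, and $\|H(x)-H(x')\|\le L\|x-x'\|$ for all $x,x'\in\mathbf R^n$.

Put $\widehat H_k=\int_0^1H(x_k+ts_k)\,dt$. Then $y_k=\widehat H_ks_k$, and A1 gives

$$\|\widehat H_k-H(x)\|\le\frac L2\|s_k\|\qquad\text{for }x=x_k\text{ and }x=x_k+s_k. \tag{2.1}$$

The secant condition of Li and Fukushima [9] uses

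$$z_k=y_k+\nu_ks_k=(\widehat H_k+\nu_kI)s_k. \tag{2.2}$$

They introduced the shift $\nu_k$ to make $z_k^Ts_k$ positive. We use it to make the matrices $\widehat H_k+\nu_kI$ decrease. The following lemma is a case of Haynsworth's inertia formula [7].

**Lemma 2.1.** *Let $E$ be symmetric, let $s^TEs\ne0$, and put $E'=E-Ess^TE/(s^TEs)$. Then $\operatorname{ind}E'=\operatorname{ind}E-1$ if $s^TEs<0$, and $\operatorname{ind}E'=\operatorname{ind}E$ if $s^TEs>0$.*

*Proof.* Every vector has a unique representation $x=ts+v$ with $s^TEv=0$. In this representation,
$$x^TEx=t^2s^TEs+v^TEv,\qquad x^TE'x=v^TEv.$$
Sylvester's law of inertia gives the result. □

**Theorem 2.1.** *Assume A1. Let $B_j$ be any symmetric matrix. For $k=j,\dots,l$, let $s_k$ be any step, accepted or rejected, and let $B_{k+1}$ be given by (1.2) and (2.2) with $d_k\ne0$. Suppose that real numbers $\lambda_j,\dots,\lambda_{l+1}$ satisfy*

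$$\lambda_{k+1}+\frac L2\|s_k\|\le\nu_k\le\lambda_k-\frac L2\|s_k\|\qquad(j\le k\le l). \tag{2.3}$$

*Then the number of positive terms among $d_j,\dots,d_l$ is at most*
$$\operatorname{ind}(B_j-H(x_j)-\lambda_jI)\le n.$$

*Proof.* Put $C_k=H(x_k)+\lambda_kI$ and $A_k=\widehat H_k+\nu_kI$. By (2.1) and (2.3),
$$C_k\succeq A_k\succeq C_{k+1},$$
whether or not $s_k$ is accepted. With $E=B_k-A_k$ we have $\widehat r_k=-Es_k$ and $d_k=-s_k^TEs_k$. Hence $B_{k+1}-A_k$ is the matrix $E'$ of Lemma 2.1.

Let $\chi_k=1$ if $d_k>0$, and $\chi_k=0$ otherwise. Then
$$\operatorname{ind}(B_{k+1}-C_{k+1})\le\operatorname{ind}(B_{k+1}-A_k)=\operatorname{ind}(B_k-A_k)-\chi_k\le\operatorname{ind}(B_k-C_k)-\chi_k.$$
Summing over $k$ completes the proof. □

Neither $n$ nor $L/2$ can be improved.

- Let $f$ be quadratic, $L=\nu_k=\lambda_k=0$ and $B_0\prec H$. For linearly independent steps, $H-B_k$ is positive semidefinite with kernel spanned by $s_0,\dots,s_{k-1}$. Thus $d_0,\dots,d_{n-1}$ are positive.
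- Let $n=1$ and $f(x)=Lx^3/6$, and accept the steps $s_k=2^{-k}$. Suppose that $d_0\ne0$ and that (2.3) holds with equalities when $L/2$ is replaced by some $c<L/2$. Then $B_{k+1}-B_k=(L/2-c)(s_{k-1}+s_k)$, so $d_k>0$ for every $k\ge1$.

The sign of $d_k$ also controls the success of the step. Define
$$m_k(s)=g_k^Ts+\tfrac12s^TB_ks,\qquad Pred_k=-m_k(s_k),\qquad Ared_k=f(x_k)-f(x_k+s_k).$$

**Lemma 2.2.** *Under A1 and (2.2),*
$$2(Ared_k-Pred_k)\ge-d_k+\Big(\nu_k-\frac L6\|s_k\|\Big)\|s_k\|^2.$$

*Proof.* Let $\eta_k=2Ared_k+(2g_k+y_k)^Ts_k$, which is the quantity used in [14]. Direct substitution gives
$$2(Ared_k-Pred_k)=-d_k+\nu_k\|s_k\|^2+\eta_k.$$
By Taylor's formula and $\int_0^1(2t-1)\,dt=0$,
$$\eta_k=\int_0^1(2t-1)\,s_k^T\big[H(x_k+ts_k)-H(x_k+\tfrac12s_k)\big]s_k\,dt.$$
Therefore $|\eta_k|\le L\|s_k\|^3/6$. □

## §3. Local behavior of MSR1 with denominators of one sign

In this section $q_k$ is any correction satisfying (1.3). The hypotheses on the run in Theorem 3.1 will be proved for the algorithms of Sections 4 and 5.

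Fix a point $x_*$ and write $H_*=H(x_*)$ and $e_k=\|x_k-x_*\|$. Determinants are familiar potential functions for quasi-Newton updates (see [15], for example). Because $B_k-H_*$ may be indefinite or singular, we use one with an imaginary shift:
$$\Phi(B,t)=|\det(B-H_*+\mathrm itI)|,\qquad t>0,\quad \mathrm i=\sqrt{-1}.$$
For symmetric $B$, this is increasing in $t$ and is at least $t^n$.

**Lemma 3.1.** *Let $0<t\le1$. Suppose that $d_k\ne0$, $\|z_k-H_*s_k\|\le t\|s_k\|$ and $\|B_{k+1}-B_k\|\le1$. Then*
$$\Big(\frac{|d_k|}{\|s_k\|^2}+t^2\Big)\Phi(B_{k+1},t)\le6t\,\Phi(B_k,t).$$

*Proof.* Put $X=B_k-H_*+\mathrm itI$ and $u=z_k-H_*s_k+\mathrm its_k$. Then
$$X^T=X,\qquad\|X^{-1}\|\le1/t,\qquad\|u\|\le\sqrt2\,t\|s_k\|,\qquad\widehat r_k=u-Xs_k.$$
The determinant formula for a rank-one change gives
$$\omega:=\frac{\Phi(B_{k+1},t)}{\Phi(B_k,t)}=\Big|1+\frac{\widehat r_k^TX^{-1}\widehat r_k}{d_k}\Big|.$$
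Since
$$d_k+\widehat r_k^TX^{-1}\widehat r_k=\widehat r_k^TX^{-1}u=u^TX^{-1}u-s_k^Tu,$$
we have $\omega|d_k|\le4t\|s_k\|^2$. Also $\|\widehat r_k\|^2/|d_k|\le1$, so $\omega\le1+1/t$ and $\omega t^2\le2t$. The two estimates give the result. □

**Theorem 3.1.** *Assume A1. Let $x_k\to x_*$, where $g(x_*)=0$ and $H_*$ is nonsingular, and let the matrices $B_k$ of (1.2) be bounded. Suppose that, for all large $k$, (1.3) holds, $x_{k+1}=x_k+s_k$, $B_ks_k=-g_k\ne0$, and the $d_k$ are nonzero and of one sign. Then $\{B_k\}$ converges, and there is $c>0$ such that*

$$\frac{e_{k+1}}{e_k}\to0,\qquad e_{k+n+2}=O(e_k^2),\qquad e_k\le\exp(-c\rho_n^k)\ \text{ for all large }k. \tag{3.1}$$

*Proof.* All indices below are large, and $K_1,K_2,K_3$ denote constants not less than one. Put
$$b_k=\|B_{k+1}-B_k\|=\frac{\|\widehat r_k\|^2}{|d_k|}=|\operatorname{tr}B_{k+1}-\operatorname{tr}B_k|.$$
The traces are monotone and bounded. Hence $\sum b_k<\infty$, and $\{B_k\}$ converges. From $|d_k|\le\|\widehat r_k\|\|s_k\|$ we get

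$$\|\widehat r_k\|\le b_k\|s_k\|. \tag{3.2}$$

Now $g_{k+1}=\widehat r_k-q_k$, so $\|g_{k+1}\|=o(\|s_k\|)=o(e_k+e_{k+1})$. Since $H_*$ is nonsingular, $\|g_k\|/e_k$ lies between two positive constants. It follows that $e_{k+1}/e_k\to0$.

In particular, $e_k$ decreases and $\|s_k\|\le2e_k$. By A1 and (1.3), we have $\|z_k-H_*s_k\|\le t_k\|s_k\|$ with $t_k=K_1e_k\le1$. The identities $g_{k+1}=\widehat r_k-q_k$ and $\|\widehat r_k\|^2=b_k|d_k|$ show that
$$\Big(\frac{e_{k+1}}{e_k}\Big)^2=O\Big(\frac{|d_k|}{\|s_k\|^2}+e_k^2\Big).$$
Lemma 3.1 therefore gives

$$\Big(\frac{e_{k+1}}{e_k}\Big)^2\Phi(B_{k+1},t)\le K_2t\,\Phi(B_k,t)\qquad(t_k\le t\le1). \tag{3.3}$$

Let $j\le l$. Apply (3.3) for $k=j,\dots,l+n$ with $t=t_{\min\{k,l\}}$, and multiply. Because $\Phi$ is increasing in $t$, we obtain
$$\Big(\frac{e_{l+n+1}}{e_j}\Big)^2\Phi(B_{l+n+1},t_l)\le K_2^{\,l+n+1-j}\,t_l^n\,\Phi(B_j,t_j)\prod_{k=j}^lt_k.$$
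Here $\Phi(B_{l+n+1},t_l)\ge t_l^n$, and $\Phi(B_j,t_j)$ is bounded. Thus

$$e_{l+n+1}^2\le e_j^2\prod_{k=j}^l(K_3e_k), \tag{3.4}$$

with $K_3$ independent of $j$ and $l$. The choice $l=j+1$ gives $e_{j+n+2}\le K_3e_j^2$.

Finally, put $a_k=-\log(K_3e_k)$ and fix $j$ so large that $a_k\ge1$ for $k\ge j$. We claim that $a_k\ge\rho_n^{k-j-n}$ for all $k\ge j$. This is clear for $k\le j+n$. For $l\ge j$, induction with (3.4) and (1.4) yields
$$a_{l+n+1}\ge a_j+\frac12\sum_{k=j}^la_k\ge1+\frac{\rho_n^{l+1-j}-1}{2\rho_n^n(\rho_n-1)}=\rho_n^{l+1-j}.$$
This proves the claim and the last part of (3.1). □

## §4. MSR1 with decreasing shifts and a trust region

In (2.3), the number $\lambda_k$ is a reserve from which each trial step takes an amount proportional to its length. The reserve must cover all future steps, yet (1.3) requires it to be $O(\|g_k\|)$. The algorithm below meets both demands by adjusting one parameter $M_k$. It is based on the trust region algorithms of [2, 10]. Radii proportional to $\|g_k\|$ were used by Fan and Yuan [5].

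We call iteration $k$ *exceptional* if $d_k>0$ or $Ared_k\le0.75\,Pred_k$.

**Algorithm TRS.**

**Step 0.** Choose $x_0$, any symmetric $B_0$, $\Delta_0>0$, $\xi\in(0,0.1)$ and $M_0\ge2$. Put $\lambda_0=M_0^4\|g_0\|$ and $k=0$.

**Step 1.** Stop if $g_k=0$. Put $\delta_k=\min\{\Delta_k,M_k\|g_k\|\}$. Let $s_k^C$ be the Cauchy step, which minimizes $m_k$ along $-g_k$ subject to $\|s\|\le\delta_k$. If $g_k^TB_kg_k>M_k\|g_k\|^2$, put $s_k=s_k^C$. Otherwise choose $s_k$ with $\|s_k\|\le\delta_k$, $m_k(s_k)\le m_k(s_k^C)$ and

$$\|s_k\|<0.8\,\delta_k\quad\Longrightarrow\quad B_k\succeq0\ \text{ and }\ B_ks_k=-g_k. \tag{4.1}$$

**Step 2.** Accept $s_k$ if $Ared_k>\xi\,Pred_k$, and reject it otherwise.

**Step 3.** Choose $\Delta_{k+1}>0$, with $\Delta_{k+1}\ge\Delta_k$ if $Ared_k>0.75\,Pred_k$.

**Step 4.** Of the two numbers $\lambda_k-M_k\|s_k\|$ and $\lambda_k-2M_k\|s_k\|$, let $\nu_k$ be one that gives the larger $|d_k|$. Compute $B_{k+1}$ from (1.2) and (2.2).

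**Step 5.** Put $\widetilde\lambda_{k+1}=\min\{\lambda_k-3M_k\|s_k\|,\ M_k^4\|g_{k+1}\|\}$ and check the following conditions.

- (T1) $\widetilde\lambda_{k+1}<4M_k^2\|g_{k+1}\|$.
- (T2) More than $n$ of the iterations $i\le k$ with $M_i=M_k$ are exceptional.
- (T3) The step was accepted, and either $\|s_k\|\ge0.8M_k\|g_k\|$ or $y_k^Ts_k>\frac12M_k\|s_k\|^2$.

If any of them holds, put $M_{k+1}=2M_k$ and $\lambda_{k+1}=M_{k+1}^4\|g_{k+1}\|$. Otherwise put $M_{k+1}=M_k$ and $\lambda_{k+1}=\widetilde\lambda_{k+1}$. Increase $k$ by one and return to Step 1.

A global minimizer of $m_k$ on $\|s\|\le\delta_k$ is always an admissible choice in the second case of Step 1. Step 3 includes the radius rule of [2, 10]. It also allows a constant $\Delta_k$, so the radius need not be reduced after a rejection. Each iteration evaluates $f$ and $g$ once.

We record some consequences of the construction. Steps 0 and 5 ensure that $4M_k^2\|g_k\|\le\lambda_k\le M_k^4\|g_k\|$. Since $\|s_k\|\le M_k\|g_k\|$, it follows that

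$$2M_k\|s_k\|\le\nu_k\le M_k^4\|g_k\|. \tag{4.2}$$

The Cauchy step satisfies $-m_k(s_k^C)\ge\frac12\|g_k\|\|s_k^C\|>0$, so $s_k\ne0$. In the second case of Step 1,
$$\|s_k^C\|\ge\min\{\delta_k,\|g_k\|/M_k\}\ge\delta_k/M_k^2.$$
Hence, in both cases,

$$Pred_k\ge\frac{\|g_k\|\|s_k\|}{2M_k^2}. \tag{4.3}$$

The two candidates for $d_k$ in Step 4 differ by $M_k\|s_k\|^3$. Thus $d_k\ne0$, and the algorithm is well defined.

**Assumption.**

**A2.** The level set $\Omega=\{x\mid f(x)\le f(x_0)\}$ is bounded.

We write $f_k=f(x_k)$ and let $\beta$ be the maximum of $\|H\|$ on the convex hull of $\Omega$. A *stage* is a maximal set of consecutive iterations with the same value $M$ of $M_k$.

**Lemma 4.1.** *Under A1, a stage with $M\ge L/2$ contains at most $n$ exceptional iterations.*

*Proof.* Steps 4 and 5 give
$$\widetilde\lambda_{k+1}+M\|s_k\|\le\nu_k\le\lambda_k-M\|s_k\|.$$
So (2.3) holds throughout the stage, with $\widetilde\lambda_{k+1}$ in place of $\lambda_{k+1}$ at its last iteration, if there is one. By Theorem 2.1, at most $n$ denominators in the stage are positive. If $d_k<0$, then Lemma 2.2 and (4.2) give $Ared_k>Pred_k$, so the iteration is not exceptional. □

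The next lemma shows that a large enough $M$ is never increased. Its threshold does not involve the matrices.

**Lemma 4.2.** *Assume A1 and A2. Suppose that there is $c\ge1$ such that, for every iteration $j$,*

$$\sup_{k\ge j}\|g_k\|\le c\|g_j\|,\qquad\sum_{k\ge j}\frac{f_k-f_{k+1}}{\|g_k\|}\le c\|g_j\|,\qquad\|x_{j+1}-x_j\|\le c\|g_j\|, \tag{4.4}$$

*where the sum is over the iterations performed. Then $M_k$ is never doubled when*
$$M_k\ge M_*:=\max\{L/2,\ 2\beta,\ c(6/\xi+3n+4)\}.$$

*Proof.* Let $k$ belong to a stage with $M\ge M_*$. Lemma 4.1 excludes (T2). An accepted step satisfies
$$\|s_k\|\le c\|g_k\|<0.8M\|g_k\|,\qquad y_k^Ts_k\le\beta\|s_k\|^2\le\tfrac12M\|s_k\|^2,$$
which excludes (T3).

Let $j\le k$ be the last index in the stage with $\lambda_j=M^4\|g_j\|$. Such an index exists, because the first index of the stage has this property. Then
$$\lambda_k-3M\|s_k\|=M^4\|g_j\|-3M\sum_{i=j}^k\|s_i\|.$$
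By (4.3), an accepted step has $\|s_i\|\le2M^2(f_i-f_{i+1})/(\xi\|g_i\|)$. So the accepted steps contribute at most $2cM^2\|g_j\|/\xi$ to the sum. Rejected steps are exceptional. There are therefore at most $n$ of them, each of length at most $cM\|g_j\|$. Consequently
$$\lambda_k-3M\|s_k\|\ge\Big(M^4-\frac{6c}{\xi}M^3-3ncM^2\Big)\|g_j\|\ge4cM^2\|g_j\|\ge4M^2\|g_{k+1}\|.$$
Since also $M^4\ge4M^2$, condition (T1) fails. □

**Lemma 4.3.** *Assume A1 and A2. Suppose that the algorithm does not stop and that $\{M_k\}$ is bounded. Then $\{x_k\}$ converges to a stationary point. For all large $k$, the step is accepted, it comes from the second case of Step 1, and*
$$\|s_k\|<0.8\,\delta_k,\qquad B_ks_k=-g_k,\qquad d_k<0,\qquad 0\preceq B_{k+1}\preceq B_k.$$

*Proof.* There is a last stage, with parameter $M$, in which (T1)–(T3) never hold. In this stage $0\le\lambda_{k+1}\le\lambda_k-3M\|s_k\|$. Hence $\sum\|s_k\|<\infty$, and $\{x_k\}$ converges.

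Since (T2) fails, only finitely many iterations are exceptional. Thus, for large $k$, the step is accepted, $\Delta_{k+1}\ge\Delta_k$ and $d_k<0$. In particular, $B_{k+1}\preceq B_k\preceq bI$ for some constant $b>0$.

Since $s_k\to0$ and (T3) fails, we have $\|s_k\|<0.8\,\delta_k$ for large $k$. Put $u_k=s_k/\|s_k\|$. In the first case of Step 1 the Cauchy step is interior, so $\|g_k\|=(u_k^TB_ku_k)\|s_k\|$. In the second case (4.1) applies. Either way $\|g_k\|\le b\|s_k\|$. Hence $g_k\to0$, and $\nu_k\to0$ by (4.2).

It remains to show that the first case occurs only finitely often. Let $j<k$ be two large indices at which it occurs, and put $v=u_k-u_j$. The secant condition and the failure of (T3) give
$$\|B_{j+1}u_j\|\le\beta+\nu_j,\qquad u_j^TB_{j+1}u_j\le\frac M2+\nu_j.$$
Therefore
$$M<u_k^TB_ku_k\le u_k^TB_{j+1}u_k\le\frac M2+\nu_j+2(\beta+\nu_j)\|v\|+b\|v\|^2.$$
If there were infinitely many such indices, compactness of the unit sphere would let us make $\nu_j$ and $\|v\|$ arbitrarily small. This is a contradiction. □

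We can now prove global convergence, although no bound has been imposed on the matrices.

**Theorem 4.1.** *Assume A1 and A2. For every symmetric $B_0$, Algorithm TRS stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$. If $\Omega$ contains only one stationary point $x_*$, then the algorithm stops at $x_*$ or $x_k\to x_*$.*

*Proof.* Suppose that the run is infinite and $\liminf\|g_k\|>0$. Then $\inf\|g_k\|>0$. The iterates lie in the compact set $\Omega$, and $\sum(f_k-f_{k+1})<\infty$. So (4.4) holds for some $c$. By Lemma 4.2, $\{M_k\}$ is bounded. Lemma 4.3 then gives $g_k\to0$, a contradiction.

If $x_*$ is the only stationary point in $\Omega$, it is the only global minimizer. In an infinite run a subsequence tends to $x_*$, so the monotone sequence $\{f_k\}$ tends to $f(x_*)$. Every accumulation point is therefore $x_*$. □

**Theorem 4.2.** *Assume A1 and A2. Suppose that Algorithm TRS generates an infinite sequence converging to a point $x_*$ at which $H(x_*)$ is positive definite. Then $\{M_k\}$ is bounded, the corrections $q_k=\nu_ks_k$ satisfy (1.3), and all conclusions of Lemma 4.3 hold. Moreover, $\{B_k\}$ converges and (3.1) holds. That is, $\{x_k\}$ converges Q-superlinearly, $(n+2)$-step Q-quadratically, and with R-order at least $\rho_n$.*

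*Proof.* Theorem 4.1 gives $g(x_*)=0$. Put $h_k=\sqrt{f_k-f(x_*)}$, which is nonincreasing. Since $g_k\ne0$ and $x_*$ is a strict local minimizer, the numbers $e_k$, $\|g_k\|$ and $h_k$ are positive for all $k$. Since $H(x_*)$ is positive definite, there is $c_0\ge1$ such that each of them is at most $c_0$ times each of the others.

We verify (4.4) by the usual Łojasiewicz length argument (see [1]). For $k\ge j$,
$$\|g_k\|\le c_0h_j\le c_0^2\|g_j\|,\qquad\frac{f_k-f_{k+1}}{\|g_k\|}\le\frac{2h_k(h_k-h_{k+1})}{\|g_k\|}\le2c_0(h_k-h_{k+1}).$$
Also $\|x_{j+1}-x_j\|\le e_j+e_{j+1}\le2c_0h_j$. Hence (4.4) holds with $c=2c_0^2$.

Lemma 4.2 shows that $\{M_k\}$ is bounded, and (4.2) gives (1.3). Lemma 4.3 supplies the remaining hypotheses of Theorem 3.1. □

When the stationary point is unique, the number of failures can be bounded before $B_0$ is chosen.

**Theorem 4.3.** *Assume A1 and A2. Suppose that $x_*$ is the only stationary point in $\Omega$ and that $H(x_*)$ is positive definite. There is $M_*$, depending only on $f$, $x_0$ and $\xi$, such that every run of Algorithm TRS has at most*
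$$n+(n+1)\max\{0,\lceil\log_2(M_*/M_0)\rceil\}$$
*exceptional iterations and satisfies (1.3) with $\tau=\max\{M_0,2M_*\}^4$. In particular, if $M_0\ge M_*$, then at most $n$ steps are rejected in the whole run, whatever $B_0$ and $\Delta_0$ are.*

*Proof.* The functions $\|x-x_*\|$, $\|g(x)\|$ and $\sqrt{f(x)-f(x_*)}$ are continuous and positive on $\Omega\setminus\{x_*\}$, and their ratios are bounded near $x_*$. By compactness, one constant $c_0$ bounds their ratios on all of $\Omega\setminus\{x_*\}$. The preceding proof then gives (4.4) with $c=2c_0^2$ for every run, finite or infinite.

Take $M_*$ from Lemma 4.2. The parameter is doubled at most $\max\{0,\lceil\log_2(M_*/M_0)\rceil\}$ times, and $M_k\le\max\{M_0,2M_*\}$. By (T2), a stage that ends with a doubling contains at most $n+1$ exceptional iterations, and any other stage contains at most $n$. The value of $\tau$ comes from (4.2). □

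## §5. MSR1 with positive denominators and a line search

Narushima [10, §6] suggested that a suitable $q_k$ might give $d_k>0$ for all $k$. The matrices would then stay positive definite, so a line search could be used. We obtain such a correction by reversing the inequalities of Section 2. A negative shift could force an indefinite initial matrix when $x_0$ is far from the solution, so we contract $y_k$ toward a multiple of $s_k$ instead.

**Assumption.**

**A3.** Positive constants $\mu$, $\beta$ and $L$ are known such that A1 holds and $\mu I\preceq H(x)\preceq\beta I$ for all $x$.

**Algorithm LSP.**

**Step 0.** Choose $x_0$. Put $B_0=\frac\mu2I$, $K=16L\beta/\mu^3$, $\lambda_0=K\|g_0\|$ and $k=0$.

**Step 1.** Stop if $g_k=0$. Put $p_k=-B_k^{-1}g_k$. Let $\alpha_k$ be the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
$$f(x_k+\alpha p_k)\le f_k+\tfrac14\alpha g_k^Tp_k.$$
Put $s_k=\alpha_kp_k$ and $x_{k+1}=x_k+s_k$.

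**Step 2.** Put $\ell_k=L\|s_k\|/\mu$ and $\theta_k=\exp(\ell_k-\lambda_k)$. Compute $B_{k+1}$ from (1.2) with
$$q_k=(\theta_k-1)\big(y_k-\tfrac\mu2s_k\big).$$

**Step 3.** Put $\lambda_{k+1}=\min\{\lambda_k-2\ell_k,\ K\|g_{k+1}\|\}$. Increase $k$ by one and return to Step 1.

**Theorem 5.1.** *Assume A3. For every $x_0$, Algorithm LSP is well defined, $d_k>0$ at every iteration, and (1.3) holds with $\tau=K\beta$. Either the algorithm stops at the minimizer $x_*$, or $x_k\to x_*$, $\alpha_k=1$ for all large $k$, and (3.1) holds.*

*Proof.* Define
$$P_k=H(x_k)-\tfrac\mu2I,\qquad\widehat P_k=\widehat H_k-\tfrac\mu2I,\qquad C_k=\tfrac\mu2I+e^{-\lambda_k}P_k,\qquad A_k=\tfrac\mu2I+\theta_k\widehat P_k.$$
Then $z_k=A_ks_k$. We prove by induction that

$$\lambda_k\ge0,\qquad\tfrac\mu2I\preceq B_k\preceq C_k. \tag{5.1}$$

This holds for $k=0$. Assume it up to $k$. Then $\frac\mu2I\preceq B_i\preceq\beta I$ for $i\le k$, so Step 1 is well defined.

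Both $P_i$ and $\widehat P_i$ dominate $\frac\mu2I$. Hence (2.1) gives $P_k\preceq(1+\ell_k)\widehat P_k$ and $\widehat P_k\preceq(1+\ell_k)P_{k+1}$. Since $1+\ell_k<e^{\ell_k}$ and $\lambda_{k+1}\le\lambda_k-2\ell_k$, we get
$$B_k\preceq C_k\prec A_k\preceq C_{k+1}.$$
Thus $d_k=s_k^T(A_k-B_k)s_k>0$, and $B_{k+1}\succeq B_k$. Lemma 2.1 with $E=A_k-B_k$ gives $B_{k+1}\preceq A_k\preceq C_{k+1}$.

Next we show that $\lambda_{k+1}\ge0$. For $i\le k$, the bounds on $B_i$ and the line search give
$$f_i-f_{i+1}\ge-\tfrac14g_i^Ts_i\ge\frac{\mu}{8\beta}\|g_i\|\|s_i\|.$$
Uniform convexity gives $h_i:=\sqrt{f_i-f(x_*)}\le\|g_i\|/\sqrt{2\mu}$. Since $f_i-f_{i+1}\le2h_i(h_i-h_{i+1})$, it follows that

$$\sum_{i=j}^k\|s_i\|\le\frac{16\beta}{\mu\sqrt{2\mu}}\,h_j\le\frac{8\beta}{\mu^2}\|g_j\|\qquad(j\le k). \tag{5.2}$$

Let $j\le k$ be the last index with $\lambda_j=K\|g_j\|$. Then
$$\lambda_k-2\ell_k=K\|g_j\|-\frac{2L}{\mu}\sum_{i=j}^k\|s_i\|\ge0.$$
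This completes the induction. It also shows that $0\le1-\theta_k\le\lambda_k\le K\|g_k\|$, which proves (1.3) with $\tau=K\beta$.

Suppose that the algorithm does not stop. The test in Step 1 holds whenever $\alpha\le3\mu/(4\beta)$, so $\alpha_k\ge3\mu/(8\beta)$. By (5.2), $s_k\to0$. Hence $p_k\to0$, $g_k\to0$ and $x_k\to x_*$.

The sequence $\{B_k\}$ is increasing and bounded, so $\|B_{k+1}-B_k\|\to0$. Inequality (3.2) holds for any update (1.2). Together with (1.3), it gives the Dennis–Moré condition [4], namely $(B_k-H_*)p_k=o(\|p_k\|)$. Therefore
$$f(x_k+p_k)-f_k=\tfrac12g_k^Tp_k+o(\|p_k\|^2).$$
Since $-g_k^Tp_k\ge\frac\mu2\|p_k\|^2$, the value $\alpha_k=1$ is accepted for all large $k$. Theorem 3.1 now applies. □

## §6. Concluding remarks

A decreasing shift in the secant condition turns the inertia of the error matrix into a counter, which drops at every positive denominator. After the last drop the matrices are monotone. This monotonicity takes the place of the usual hypotheses on the denominators, the matrices and the steps.

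The results concern exact arithmetic. We have not tested the algorithms numerically, and the powers of $M_k$ were chosen to keep the proofs short. We prove that $\{B_k\}$ converges, but not that its limit is $H(x_*)$. Our theorems do not cover the fixed rule $\nu_k=0.01\|g_k\|$ tested in [10], which need not satisfy (2.3). We also do not know whether $\rho_n$ can be replaced by the root of $\rho^n(\rho-1)=1$ in Theorems 4.2 and 5.1.

## References

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM Journal on Optimization*, **16** (2005), 531–547.

[2] R.H. Byrd, H.F. Khalfan and R.B. Schnabel, Analysis of a symmetric rank-one trust region method, *SIAM Journal on Optimization*, **6** (1996), 1025–1039.

[3] A.R. Conn, N.I.M. Gould and Ph.L. Toint, Convergence of quasi-Newton matrices generated by the symmetric rank one update, *Mathematical Programming*, **50** (1991), 177–195.

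[4] J.E. Dennis and J.J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Mathematics of Computation*, **28** (1974), 549–560.

[5] J. Fan and Y. Yuan, A new trust region algorithm with trust region radius converging to zero, in *Proceedings of the 5th International Conference on Optimization: Techniques and Applications*, Hong Kong, 2001.

[6] A. Griewank, S. Schlenkrich and A. Walther, A quasi-Newton method with optimal R-order without independence assumption, MATHEON preprint, 2006.

[7] E.V. Haynsworth, Determination of the inertia of a partitioned Hermitian matrix, *Linear Algebra and its Applications*, **1** (1968), 73–81.

[8] H.F. Khalfan, R.H. Byrd and R.B. Schnabel, A theoretical and experimental study of the symmetric rank-one update, *SIAM Journal on Optimization*, **3** (1993), 1–24.

[9] D.H. Li and M. Fukushima, A modified BFGS method and its global convergence in nonconvex minimization, *Journal of Computational and Applied Mathematics*, **129** (2001), 15–35.

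[10] Y. Narushima, Symmetric rank-one method based on some modified secant conditions for unconstrained optimization, *SUT Journal of Mathematics*, **47** (2011), 25–43.

[11] A. Rodomanov and Yu. Nesterov, Greedy quasi-Newton methods with explicit superlinear convergence, *SIAM Journal on Optimization*, **31** (2021), 785–811.

[12] P. Spellucci, A modified rank one update which converges Q-superlinearly, *Computational Optimization and Applications*, **19** (2001), 273–296.

[13] S. Wang, J. Fadili and P. Ochs, Global non-asymptotic super-linear convergence rates of regularized proximal quasi-Newton methods on non-smooth composite problems, preprint, 2024.

[14] Z. Wei, G. Li and L. Qi, New quasi-Newton methods for unconstrained optimization problems, *Applied Mathematics and Computation*, **175** (2006), 1156–1188.

[15] H. Ye, D. Lin, Z. Zhang and X. Chang, Explicit superlinear convergence rates of the SR1 algorithm, arXiv:2105.07162, 2021.

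[16] J.Z. Zhang, N.Y. Deng and L.H. Chen, New quasi-Newton equation and related methods for unconstrained optimization, *Journal of Optimization Theory and Applications*, **102** (1999), 147–167.
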